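# Bregman deviations of generic exponential families at the Gaussian rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Saux (2024, Theorem 3.3) gives a confidence sequence for any $d$-dimensional exponential family. Its threshold is $\log(1/\delta)+\frac d2\log t+\mathcal O(1)$, where the last term depends on the family and on the unknown parameter. We prove that every such family admits a confidence sequence made of Bregman balls of radius

$$\frac{z_t+Cd\log(2+z_t/d)}{t-Cd},\qquad z_t=\log\frac1\delta+\log\log(et),$$

where $C$ is a universal constant. No assumption on curvature, moments or the size of the parameter is needed. The coefficients of $\log(1/\delta)$ and $\log\log t$, and the order of the remainder, are already optimal for a Gaussian mean. The regularised estimate of the earlier theorem cannot satisfy such a bound, and neither can the maximum likelihood estimate. The centres of our balls come from a compression scheme for likelihoods. The result is one of existence, and we give no efficient algorithm.

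## Outline and contributions

In a one-parameter exponential family, Chernoff's inequality bounds the probability that $n\,\mathrm{KL}(p_{\widehat\theta_n}\|p_{\theta^\star})$ exceeds $z$ by $2e^{-z}$, whatever the family. Making this uniform in time costs about $\log\log t$ (Garivier, 2013). We ask whether a statement of the same strength holds in higher dimension.

The method of mixtures of Saux (2024, Theorem 3.3), first published in Chowdhury et al. (2023), gives a partial answer. With probability at least $1-\delta$, for all $t$,

$$(t+c)\,\mathcal B_{\mathcal L}\big(\theta^\star,\widehat\theta_{t,c}(\theta^\star)\big)\leqslant\log\frac1\delta+\gamma_{t,c}(\theta^\star).\tag{0.1}$$

Here $\widehat\theta_{t,c}(\theta)=(\nabla\mathcal L)^{-1}\big(\frac{\sum_{s\leqslant t}F(Y_s)+c\nabla\mathcal L(\theta)}{t+c}\big)$, and $\gamma_{t,c}$ is a random quantity called the Bregman information gain. Our main result, Theorem 2.3, improves on (0.1) in three ways.

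- The term $\frac d2\log t$ in $\gamma_{t,c}$ becomes $\log\log t$, and $\log(1/\delta)$ keeps its coefficient one.
- The threshold depends on $(d,t,\delta)$ only.
- The centre depends on the data and not on the candidate parameter, so the confidence sets are convex Bregman balls.

Section 1 fixes the setting. Section 2 derives the theorem from a deterministic compression result (Proposition 2.2). Section 3 proves optimality and shows that a new centre is necessary. Section 4 proves the compression result, with one lemma deferred to Appendix A.

## 1 Preliminary: Bregman balls

Let $\Theta\subseteq\mathbb R^d$ be nonempty, open and convex. For $\theta\in\Theta$, let

$$p_\theta(y)=h(y)\exp\big(\langle\theta,F(y)\rangle-\mathcal L(\theta)\big)$$

be a probability density. The observations $(Y_s)_{s\geqslant1}$ are i.i.d. with density $p_{\theta^\star}$. Set $\mathcal L^\star(m)=\sup_{\theta\in\Theta}\{\langle\theta,m\rangle-\mathcal L(\theta)\}$ and

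$$\bar{\mathcal B}(\theta,m)=\mathcal L(\theta)+\mathcal L^\star(m)-\langle\theta,m\rangle\in[0,\infty].$$

This is the Bregman divergence with its second argument in expectation coordinates:

$$\bar{\mathcal B}\big(\theta,\nabla\mathcal L(\theta')\big)=\mathcal B_{\mathcal L}(\theta,\theta')=\mathrm{KL}(p_{\theta'}\|p_\theta).$$

These coordinates also allow centres on the boundary, such as the mean $0$ in the Bernoulli family. The letter $C$ denotes a positive universal constant that may change from line to line.

**Lemma 1.1** (Existence of a centre). *Let $\mathcal C\subseteq\Theta$ be nonempty and convex. Suppose that a concave function $G$ satisfies $\mathcal L-r\leqslant G\leqslant\mathcal L$ on $\mathcal C$. Then there is $m\in\mathbb R^d$ such that $\bar{\mathcal B}(\theta,m)\leqslant r$ for all $\theta\in\mathcal C$.*

*Proof of Lemma 1.1.* The open convex set $\{(\theta,y):\theta\in\Theta,\ y>\mathcal L(\theta)\}$ is disjoint from the convex set $\{(\theta,y):\theta\in\mathcal C,\ y\leqslant G(\theta)\}$. Some hyperplane separates them and misses the first. It is not vertical, since both sets have points over each $\theta\in\mathcal C$. Hence an affine function $\langle\cdot,m\rangle-b$ lies below $\mathcal L$ on $\Theta$ and above $G$ on $\mathcal C$. The first property gives $\mathcal L^\star(m)\leqslant b$. The second then gives $\bar{\mathcal B}(\theta,m)\leqslant\mathcal L(\theta)-G(\theta)\leqslant r$ on $\mathcal C$. ∎

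## 2 Time-uniform Bregman concentration

### Compressed likelihood ratios

Let $D=d+1$, $x_s=(F(Y_s),1)$ and $w_\theta=(\theta,-\mathcal L(\theta))$. For $u\in\mathbb R^D$ we write $u_s=\langle u,x_s\rangle$, so that

$$\log\frac{p_{\theta'}(Y_s)}{p_\theta(Y_s)}=(w_{\theta'}-w_\theta)_s.$$

We replace the prior of the method of mixtures by a random parameter chosen from a small part of the sample. This combines split likelihood ratios (Wasserman et al., 2020) with sample compression (Littlestone and Warmuth, 1986; Ashtiani et al., 2020).

**Definition 2.1** (Decoder). *Let $\mathcal W\subset\mathbb R^D$ be finite and nonempty. A **decoder** consists of a random set $I\subseteq[n]$ and an auxiliary random variable $\omega$, whose joint law does not depend on the data, together with a measurable output $w=w(I,\omega,(x_s)_{s\in I})\in\mathcal W$. Given $T\in\mathbb R$, define for $v\in\mathbb R^D$*

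$$E_1(v)=\mathbb E_{I,\omega}\Big[\prod_{s\notin I}\frac{1+e^{(w-v)_s}}2\Big],\qquad E_2(v)=\mathbb E_{I,\omega}\Big[\mathbb 1_{n-|I|\geqslant T}\prod_{s\notin I}e^{(w-v)_s}\Big].$$

The next proposition says that each parameter is either strongly rejected by $E_1$, or nearly matched in likelihood on most of the sample. It holds for arbitrary data.

**Proposition 2.2** (Compression of likelihoods). *There are universal constants $C_0,K_0$ with the following property. Let $n\geqslant1$, let $\mathcal W\subset\mathbb R^D$ be finite and nonempty, let $K\geqslant K_0$ be a power of two, and set $T=n-C_0(n/K+D)$. Then there is a decoder such that, for all $x_1,\dots,x_n\in\mathbb R^D$ and all $v\in\mathcal W$,*

$$E_1(v)\geqslant e^{KD}\qquad\text{or}\qquad E_2(v)\geqslant K^{-C_0D}.$$

### Confidence sequences for generic exponential families

**Theorem 2.3** (Bregman deviations at the Gaussian rate). *There is a universal constant $C$ such that the following holds in every $d$-dimensional exponential family.*

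*(i) **Fixed sample.** For all $n>Cd$ and $z\geqslant0$, there is an estimator $\widehat m=\widehat m(Y_1,\dots,Y_n)$ such that, for all $\theta^\star\in\Theta$,*

$$\mathbb P_{\theta^\star}\Big((n-Cd)\,\bar{\mathcal B}(\theta^\star,\widehat m)>z+Cd\log\big(2+\tfrac zd\big)\Big)\leqslant e^{-z}.$$

*(ii) **Time-uniform.** Let $\delta\in(0,1]$ and $z_t=\log(1/\delta)+\log\log(et)$. There are estimators $\widehat m_t=\widehat m_t(Y_1,\dots,Y_t)$ such that the convex sets*

$$\widehat\Theta^\delta_t=\Big\{\theta\in\Theta:\ (t-Cd)\,\bar{\mathcal B}(\theta,\widehat m_t)\leqslant\log\frac1\delta+\log\log(et)+Cd\log\big(2+\tfrac{z_t}d\big)\Big\}$$

*form a **time-uniform confidence sequence** at level $\delta$: for all $\theta^\star\in\Theta$,*

$$\mathbb P_{\theta^\star}\big(\forall t>Cd,\ \theta^\star\in\widehat\Theta_t^\delta\big)\geqslant1-\delta.$$

*Proof of Theorem 2.3.* We build a convex confidence set and place it inside a ball with Lemma 1.1. Let $K$ be the smallest power of two that is at least $\max(K_0,2C_0,2+z/D)$. We may assume $n>2C_0D$. Then

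$$T\geqslant(1-C_0/K)(n-2C_0D)>0.\tag{2.1}$$

**Finite families.** Enumerate the rational points of $\Theta$ as $\theta_1,\theta_2,\dots$. Apply Proposition 2.2 to $\{w_{\theta_1},\dots,w_{\theta_k}\}$, and write $E_i^k(\theta)$ for the resulting $E_i(w_\theta)$, which is defined for all $\theta\in\Theta$. These functions have three properties.

(a) $\mathbb E_\theta[E_i^k(\theta)]\leqslant1$. Indeed, given $I$, $\omega$ and $(Y_s)_{s\in I}$, the factors in Definition 2.1 are independent with mean one.

(b) $E^k_1$ and $E^k_2$ are finite and convex on $\Theta$, and $E_2^ke^{-T\mathcal L}$ is log-convex (we allow the zero function). Indeed, $(w-w_\theta)_s$ is $\mathcal L(\theta)$ plus an affine function of $\theta$, each product in $E_2^k$ has at least $T$ factors, and sums and products preserve log-convexity.

(c) $e^{-KD}E_1^k+K^{C_0D}E_2^k\geqslant1$ at $\theta_1,\dots,\theta_k$.

**Passing to the limit.** By the theorem of Komlós (1967), a sequence bounded in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere to a finite limit. We apply it to the maps $(i,j,y)\mapsto E_i^k(\theta_j;y)$, giving the slice $(i,j)$ the measure $2^{-j}p_{\theta_j}^{\otimes n}$.

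The laws $p_\theta^{\otimes n}$ have the same null sets. So, for almost every sample, the Cesàro means converge at every $\theta_j$. Finite convex functions that converge on a dense subset of $\Theta$ converge everywhere on $\Theta$ to a finite convex function (Rockafellar, 1970, Theorem 10.8). Call the limits $E_1(\theta)$ and $E_2(\theta)$. They satisfy (a) by Fatou's lemma, (b) by pointwise convergence, and (c) on all of $\Theta$ by continuity.

**From a convex set to a ball.** The set $\mathcal C=\{\theta\in\Theta:E_1(\theta)+E_2(\theta)<2e^z\}$ is open and convex. By Markov's inequality, it contains $\theta^\star$ with probability at least $1-e^{-z}$. Since $e^{KD}\geqslant4e^z$, property (c) gives

$$\tfrac12K^{-C_0D}\leqslant E_2\leqslant2e^z\quad\text{on }\mathcal C.$$

By (b), the function $G=\mathcal L-T^{-1}\log(2K^{C_0D}E_2)$ is concave on $\mathcal C$. It satisfies $\mathcal L-r\leqslant G\leqslant\mathcal L$ there, with

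$$r=\frac{z+C_0D\log K+\log4}T.$$

By Lemma 1.1, some $m$ satisfies $\bar{\mathcal B}(\cdot,m)\leqslant r$ on $\mathcal C$. This is trivially true if $\mathcal C$ is empty.

To choose $m$ measurably, consider the sets

$$\{m:\ \bar{\mathcal B}(\theta_j,m)\leqslant r\text{ for all }j\leqslant k\text{ with }\theta_j\in\mathcal C\}.$$

They are closed, convex and decreasing in $k$, and their intersection is nonempty. Their points of least norm are simple functions of the data, and converge to a point $\widehat m$ of the intersection. By continuity, $\bar{\mathcal B}(\cdot,\widehat m)\leqslant r$ on $\mathcal C$. We set $\widehat m=0$ on the exceptional null set.

Finally, (2.1), $z/K\leqslant D$ and $\log K\leqslant C\log(2+z/d)$ give

$$(n-2C_0D)\,r\leqslant\Big(1+\frac{2C_0}K\Big)(z+C_0D\log K+\log4)\leqslant z+Cd\log\big(2+\tfrac zd\big).$$

This proves (i).

**Time peeling and conclusion.** Let $C'$ be an integer for which (i) holds, and write $\tau=t-C'd$. For $i\geqslant0$, set

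$$a_i=\log\frac{3(i+2)\log^2(i+2)}\delta,\qquad N_i=\Big\lceil2+\frac{a_i}d\Big\rceil.$$

Cut $[2^i,2^{i+1})$ into $N_i$ half-open intervals of equal length. At the first integer $\tau_0$ of each interval, apply (i) with $n=\tau_0+C'd$ and $z=a_i+\log N_i$. Keep that estimator while $\tau$ stays in the interval.

All these bounds hold outside an event of probability at most $\sum_ie^{-a_i}\leqslant\delta$. Since $\tau\leqslant(1+1/N_i)\tau_0$ and $a_i/N_i\leqslant d$, they imply

$$\tau\,\bar{\mathcal B}(\theta^\star,\widehat m_t)\leqslant a_i+Cd\log(2+a_i/d).$$

Moreover $i+2\leqslant2\log(et)$, so $a_i\leqslant z_t+\log6+2\log(1+z_t)$. As $\log(1+z_t)\leqslant d\log(1+z_t/d)$, statement (ii) follows. ∎

**Asymptotic behaviour.** On the event of (ii), we have $\limsup_t t\bar{\mathcal B}(\theta^\star,\widehat m_t)/\log\log t\leqslant1$. On the same event, for all $t\geqslant2Cd$, the divergence is $\mathcal O\big((d+\log(1/\delta)+\log\log(et))/t\big)$ with a universal implied constant.

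**Comparison with prior work.** Iterated logarithm thresholds are known for one-parameter families and their products (Garivier, 2013; Kaufmann and Koolen, 2021), and for $d=1$ our theorem adds nothing to them. At fixed sample size, Agrawal (2020) proves a bound of the form (i) for the multinomial family.

In general dimension, the boundary crossing estimates of Lai (1988) and Maillard (2018) have the right exponent, but their constants depend on the curvature of the family. Confidence sequences based on mixing or regret (Lee et al., 2024; Clerico et al., 2025; Kirschner et al., 2025) allow covariates, which we do not. Their generic radii are of order $d\log t$, with constants that depend on the model. The bounds for $\rho$-estimators (Baraud and Birgé, 2018) do not depend on the family. They concern the weaker Hellinger distance, carry a logarithmic factor in $n$, and do not have the sharp coefficient on $\log(1/\delta)$. We know of no published result that attains the threshold of Theorem 2.3 uniformly over families when $d\geqslant2$, even at fixed sample size.

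**Remark 2.4.** *The estimators depend on the family and on the confidence level. The passage to the limit is not constructive, and the constant $C$ is large. The explicit sets given by (0.1) therefore remain the practical choice for small samples. The two sequences can be intersected, each at level $\delta/2$.*

## 3 Specification to Gaussian families: optimality

**Gaussian (known covariance).** For $p_\theta=\mathcal N(\theta,I_d)$ we have $\bar{\mathcal B}(\theta,m)=\|m-\theta\|_2^2/2$. The following bounds are classical in substance. We prove them for arbitrary estimators.

**Proposition 3.1** (Lower bounds). *In this family, the following statements hold.*

*(i) Let $d\geqslant3$ and $z\geqslant1$. If an estimator satisfies $\mathbb P_\theta(n\bar{\mathcal B}(\theta,\widehat m)>\beta)\leqslant e^{-z}$ for all $\theta$, then*

$$\beta\geqslant\max\Big\{\frac dC,\ z+\Big(\frac d2-1\Big)\log\frac{2z}d\Big\}.$$

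*(ii) For any estimators $(\widehat m_t)$ and Lebesgue-almost every $\theta$, we have $\limsup_tt\bar{\mathcal B}(\theta,\widehat m_t)/\log\log t\geqslant1$ almost surely under $\mathbb P_\theta$.*

*Proof of Proposition 3.1.* (i) Under the prior $\mathcal N(0,\sigma^2I_d)$, the posterior is Gaussian with covariance $(n+\sigma^{-2})^{-1}I_d$. A ball of given radius has the largest posterior mass when it is centred at the posterior mean. Letting $\sigma\to\infty$ gives $\mathbb P(\chi^2_d/2>\beta)\leqslant e^{-z}$.

So $\beta$ is at least the median of $\chi_d^2/2$, which is at least $d/C$. Also $\beta\geqslant z$, because $\chi_d^2/2$ stochastically dominates a standard exponential variable. With $a=d/2$, we have $\Gamma(a)\leqslant a^{a-1}$, and therefore

$$e^{-z}\geqslant\beta^{a-1}e^{-\beta}/\Gamma(a)\geqslant(z/a)^{a-1}e^{-\beta}.$$

(ii) Take the prior $\mathcal N(0,I_d)$ and look at first coordinates only. Fix an integer $\rho\geqslant2$, let $t_k=\rho^k-1$, and let $b_k$ be the posterior mean at time $t_k$. Given the first $t_k$ observations, $b_{k+1}$ is Gaussian with variance $(1-1/\rho)\rho^{-k}$. Hence the event

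$$|b_{k+1}-\widehat m_{t_k}|>(1-1/\rho)\sqrt{2\rho^{-k}\log k}$$

has conditional probability at least $\mathbb P\big(|\mathcal N(0,1)|>\sqrt{2(1-1/\rho)\log k}\big)$. These numbers are not summable, so the event occurs infinitely often by the conditional Borel–Cantelli lemma.

On the other hand, $\theta-b_{k+1}\sim\mathcal N(0,\rho^{-k-1})$, so $|\theta-b_{k+1}|\leqslant\sqrt{4\rho^{-k-1}\log k}$ eventually. Thus

$$\limsup_t\frac{\sqrt t\,|\widehat m_t-\theta|}{\sqrt{2\log\log t}}\geqslant1-\frac1\rho-\sqrt{\frac2\rho}.$$

Let $\rho\to\infty$ and apply Fubini's theorem. ∎

**Gaussian with missing values.** Let $d\geqslant3$. An observation is drawn from $\mathcal N(\mu,\sigma^2I_{d-2})$ with probability $\pi$, and equals a symbol $*$ otherwise. With $(\pi,\mu,\sigma)$ unknown, this is a $d$-dimensional exponential family, with $F(*)=0$ and $F(y)=(1,y,\|y\|_2^2)$.

If exactly one observation differs from $*$, the likelihood is unbounded, so $\bar{\mathcal B}(\theta,\frac1t\sum_{s\leqslant t}F(Y_s))=\infty$ for every $\theta$. For $t\geqslant2$ and $\pi=1/t$, this has probability at least $1/e$. The maximum likelihood centre therefore admits no finite threshold valid for all families when $\delta<1/e$. Regularisation makes the deviation finite but does not restore the coefficient one.

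**Proposition 3.2** (The regularised estimate is not sufficient). *Fix $t\geqslant1$ and $c>0$. In this family, there is a constant $A=A(t,c,d)$ such that, for every small enough $\delta$, some $\theta^\star$ satisfies*

$$\mathbb P_{\theta^\star}\Big((t+c)\,\mathcal B_{\mathcal L}\big(\theta^\star,\widehat\theta_{t,c}(\theta^\star)\big)\geqslant\frac d2\log\frac1\delta-A\Big)>\delta.$$

*Proof of Proposition 3.2.* Take $\mu=0$ and $\sigma=1$. Consider the event that $Y_1\neq*$, $\|Y_1\|_2\leqslant1$ and $Y_2=\dots=Y_t=*$. It has probability above $\delta$ when $\pi$ is a large enough constant multiple of $\delta$. On this event, matching moments gives $\widehat\pi=(1+c\pi)/(t+c)$ and $\widehat\sigma^2\leqslant2c\pi$. By the chain rule, the divergence is at least

$$\widehat\pi\log\frac1\pi-\log2+\widehat\pi\,\frac{d-2}2\Big(\log\frac1{\widehat\sigma^2}-1\Big).$$

Multiplying by $t+c$ gives the claim. ∎

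In particular, Theorem 2.3 cannot be obtained by bounding the information gain in (0.1).

## 4 Construction of the decoder

Fix $\mathcal W$, a target $v\in\mathcal W$ and vectors $x_1,\dots,x_n$. All randomness in this section belongs to the decoder. Choose $\zeta>0$ such that $\zeta\|w-w'\|_2^2\leqslant1$ for all $w,w'\in\mathcal W$. For $Z\subseteq[n]$, let

$$A_Z=\zeta I_D+\sum_{s\in Z}x_sx_s^\top,\qquad\|u\|_Z^2=u^\top A_Zu,\qquad h_s(Z)=x_s^\top A_Z^{-1}x_s.$$

Then $u_s^2\leqslant h_s(Z)\|u\|_Z^2$. A *$q$-sample* of a set keeps each element independently with probability $q$. We write $\xi_s$ for the indicator that $s$ is kept. Finally, let $\psi(y)=\max(-1,\min(1,y))$.

### Technical tools: lotteries and leverage scores

**Lotteries.** Let $\mathcal V\subseteq\mathcal W$ be nonempty, $J\subseteq[n]$ and $\Lambda>0$. The payoff $\sum_{s\in J}\psi((w-w')_s/\Lambda)$ is antisymmetric in $(w,w')$. By the minimax theorem, there is a law $\mathrm{Lot}(\mathcal V,J,\Lambda)$ on $\mathcal V$ such that

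$$\mathbb E_{w\sim\mathrm{Lot}(\mathcal V,J,\Lambda)}\sum_{s\in J}\psi\big((w-w')_s/\Lambda\big)\geqslant0\qquad\text{for all }w'\in\mathcal V.\tag{4.1}$$

We take the solution of least Euclidean norm, which is a Borel function of the payoffs. This is a maximal lottery in the sense of Fishburn (1984). Bounded antisymmetric comparisons of likelihoods are also the basis of $\rho$-estimation.

**A VC bound.** Let $H\subseteq\mathbb R^D$ be a subspace and $U\subseteq[n]$. Let $(\eta_s)$ be independent variables that are either standard Gaussian, or centred and bounded by one. Then

$$\mathbb E\sup_{u\in H}\sum_{s\in U}\eta_s\psi(u_s)\leqslant C\sqrt{|U|\dim H}.\tag{4.2}$$

Indeed, $\psi(y)=-1+\int_{-1}^1\mathbb 1_{y>a}\,da$. For each $a$, the sets $\{s:u_s>a\}$, $u\in H$, form a class of VC dimension at most $\dim H$. So (4.2) follows from Dudley's chaining bound for VC classes (Vershynin, 2018, Section 8.3).

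The first lemma uses the leave-one-out argument of Cohen et al. (2015).

**Lemma 4.1** (Uniform sampling). *If $Z$ is a $q$-sample of $S$, then $\mathbb E\sum_{s\in S}\min(1,h_s(Z))\leqslant2D/q$.*

*Proof of Lemma 4.1.* The variable $H_s=h_s(Z\setminus\{s\})$ is independent of $\xi_s$. For $s\in Z$ we have $h_s(Z)=H_s/(1+H_s)$, and these numbers sum to at most $D$. Hence $q\sum_{s\in S}\mathbb E[H_s/(1+H_s)]\leqslant D$. Conclude with $\min(1,h_s(Z))\leqslant2H_s/(1+H_s)$. ∎

The second lemma is an offset inequality in the style of Liang et al. (2015). What matters here is that it contains no $\log n$. It is proved in Appendix A.

**Lemma 4.2** (Clipped linear forms). *Let $J$ be a $p$-sample of $[n]$, with $0<p\leqslant1/2$. With probability at least $3/4$, the following holds for all $w\in\mathcal W$, where $\psi_s=\psi((w-v)_s/4)$:*

$$\sum_{s\notin J}\Big(\psi_s+\frac{\psi_s^2}4\Big)\geqslant\frac{1-p}p\sum_{s\in J}\psi_s-\frac{CD}{p^2}.$$

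The third lemma turns a rough approximation of $v$ into an accurate one.

**Lemma 4.3** (Refinement). *Given $M\geqslant2$, $w^\circ\in\mathcal W$, index sets $Z,P$ and the vectors $(x_s)_{s\in Z\cup P}$, one can form a list of at most $M^{CD}$ subsets of $\mathcal W$, called cells, with the following property. Suppose that $O$ is disjoint from $Z$ and that*

$$\sum_{s\in O}h_s(Z)\leqslant MD,\qquad\|w^\circ-v\|_Z^2\leqslant MD,\qquad\Big|\sum_{s\in O}(w^\circ-v)_s\Big|\leqslant M^2D^2.$$

*Let $P$ be a $1/M$-sample of $O$. Then, with probability at least $3/4$, some cell contains $v$, and every $w$ in that cell satisfies $|\sum_{s\in O\setminus P}(w-v)_s|\leqslant2D$.*

*Proof of Lemma 4.3.* Let $\ell(u)=(M-1)\sum_{s\in P}u_s$. Partition the set

$$\{w\in\mathcal W:\ \|w-w^\circ\|_Z^2\leqslant MD,\ |\ell(w-w^\circ)|\leqslant3M^2D^2\}$$

into cells of diameter at most $\sqrt D/(2M)$ for $\|\cdot\|_Z$, on each of which $\ell$ varies by at most $D$. A greedy net and the volume bound give at most $(1+8M^{3/2})^D(6M^2D+1)\leqslant M^{CD}$ cells.

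Let $\Delta=\sum_{s\in O}(1-M\xi_s)x_s$. Then $\mathbb E[\Delta^\top A_Z^{-1}\Delta]=(M-1)\sum_{s\in O}h_s(Z)\leqslant M^2D$. So, with probability at least $3/4$,

$$|\langle u,\Delta\rangle|\leqslant2M\sqrt D\,\|u\|_Z\qquad\text{for all }u.$$

We also have the identities

$$\ell(u)=\Big(1-\frac1M\Big)\Big(\sum_{s\in O}u_s-\langle u,\Delta\rangle\Big),\qquad\sum_{s\in O\setminus P}u_s=\ell(u)+\langle u,\Delta\rangle.$$

The first, with $u=v-w^\circ$, shows that $v$ lies in a cell. The second, with $u=w-v$, gives the bound $2D$. ∎

The last two lemmas deal with observations of large leverage. Let $Z,S$ be disjoint and let $0<k\leqslant\Phi$ be real numbers. We say that $Z$ *$(k,\Phi)$-spans* $S$ if $|S|\leqslant\Phi$ and some positive semidefinite matrix $B$ of rank at most $k$ satisfies

$$\sum_{s\in S}x_s^\top(A_Z+B)^{-1}x_s\leqslant\Phi.$$

Informally, $Z$ controls $S$ except in $k$ directions. The property passes to subsets of $S$. For $k=D$ it only requires $|S|\leqslant\Phi$, since $B$ may be arbitrarily large.

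**Lemma 4.4** (Completion). *If $Z$ $(k,\Phi)$-spans $S$, then some $J\subseteq S$ satisfies $|J|\leqslant6k$ and $\sum_{s\in S}h_s(Z\cup J)\leqslant4\Phi$.*

*Proof of Lemma 4.4.* We use the regularised determinantal sampling of Dereziński et al. (2020). Let $q=k/\Phi$, $G=q\sum_{s\in S}x_sx_s^\top$ and $\tau_s=x_s^\top(A_Z+G)^{-1}x_s$. The matrix

$$G^{1/2}\big[(A_Z+G)^{-1}-(A_Z+B+G)^{-1}\big]G^{1/2}$$

has rank at most $k$ and eigenvalues in $[0,1]$. Taking traces gives $q\sum_{s\in S}\tau_s\leqslant k+q\Phi=2k$.

Reweight the law of a $q$-sample $J$ of $S$ in proportion to $\det A_{Z\cup J}$. This determinant is affine in each $\xi_s$, so the normalising constant is $\det(A_Z+G)$. The same observation applies to $\det(A_{Z\cup J}+x_sx_s^\top)=(1+h_s(Z\cup J))\det A_{Z\cup J}$. Under the new law we thus have

$$\mathbb E\,h_s(Z\cup J)=\tau_s,\qquad\mathbb P(s\in J)=q\big(1+(1-q)\tau_s\big).$$

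Therefore $\mathbb E|J|\leqslant3k$ and $\mathbb E\sum_{s\in S}h_s(Z\cup J)\leqslant2\Phi$. Some $J$ satisfies $|J|/(3k)+\sum_{s\in S}h_s(Z\cup J)/(2\Phi)\leqslant2$. ∎

**Lemma 4.5** (One round). *There is a universal constant $C_1$ with the following property. Suppose that $Z$ $(k,\Phi)$-spans $U$, that $|U|\leqslant rk$ with $r\geqslant1$, and that $13D\Phi\leqslant\Lambda^2k^2$. Suppose that $v\in\mathcal V\subseteq\mathcal W$ and $\|w-v\|_Z^2\leqslant13D$ for all $w\in\mathcal V$. Then there is $J\subseteq U$ with $|J|\leqslant C_1r^{3/4}k$ such that, with probability at least $1/(r+2)$, a draw $w\sim\mathrm{Lot}(\mathcal V,J,\Lambda)$ satisfies one of the following.*

- ***Alarm:*** *$\sum_{s\in U\setminus J}((w-v)_s)_+>\Lambda k$.*
- ***Fit:*** *the set $U^\times=J\cup\{s\in U:|(w-v)_s|\geqslant\Lambda\}$ has at most $C_1r^{3/4}k$ elements.*

*Proof of Lemma 4.5.* The eigenvalues of $\sum_{s\in U}x_sx_s^\top$ relative to $A_Z+B$ sum to at most $\Phi$, so at most $k$ of them exceed $\Phi/k$. Intersect the span of the other eigenvectors with $\ker B$. This gives a subspace $H_0$, of codimension at most $2k$, on which $\sum_{s\in U}u_s^2\leqslant(\Phi/k)\|u\|_Z^2$.

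Let $H$ be the $A_Z$-orthogonal complement of $H_0$. For $w\in\mathcal V$, write $w-v=u+e$ with $u\in H$ and $e\in H_0$. Then $\|e\|_Z^2\leqslant13D$, and so

$$\sum_{s\in U}|e_s|/\Lambda\leqslant\Lambda^{-1}\sqrt{13D\Phi|U|/k}\leqslant\sqrt{k|U|}\leqslant k\sqrt r.\tag{4.3}$$

Let $p=r^{-1/4}$ and let $J$ be a $p$-sample of $U$. By (4.2),

$$\mathbb E\Big[|J|+\frac1p\sup_{u\in H}\sum_{s\in U}(\xi_s-p)\psi(u_s)\Big]\leqslant Cr^{3/4}k.$$

Both terms are nonnegative. Fix a $J$ for which their sum is at most this bound, and write $\psi_s=\psi((w-v)_s/\Lambda)$. Since $\psi$ is $1$-Lipschitz, (4.3) gives

$$X(w):=\sum_{s\in U}\psi_s\geqslant\frac1p\sum_{s\in J}\psi_s-b\qquad\text{for all }w\in\mathcal V,$$

where $b=(C+1)r^{3/4}k$. By (4.1) with $w'=v$, we have $\mathbb EX\geqslant-b$. As $X\leqslant|U|\leqslant rb$, it follows that $X\geqslant-2b$ with probability at least $1/(r+2)$. On this event, if there is no alarm, then

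$$|U^\times|\leqslant|J|+\sum_{s\in U}|\psi_s|=|J|+2\sum_{s\in U}(\psi_s)_+-X\leqslant3|J|+2k+2b.\qquad∎$$

### Proof of the compression result

*Proof of Proposition 2.2.* The decoder first matches $v$ on the observations of small leverage. On the others, it halves the number of unknown directions at each round, so that only $\mathcal O(D)$ of them are spent in total.

The constants $C$ below do not depend on $K_0$. We choose $K_0$ last, large enough for a factor $K$ to absorb them. Set $\Lambda=K^{27}$ and $j^\star=12\log_2K$.

**The decoder.** A *guess* is a uniform draw from the stated finite set. If the decoder must pick from an empty set, it outputs a fixed element of $\mathcal W$.

1. Read a $K^{-1}$-sample $Q$ of $[n]$ and draw $\widetilde w\sim\mathrm{Lot}(\mathcal W,Q,4)$. With probability $1/2$, stop with $I=Q$ and output $\widetilde w$.
2. Otherwise, read a $K^{-3}$-sample $Z$ of $[n]\setminus Q$ and a $K^{-4}$-sample $P$ of $[n]\setminus(Q\cup Z)$. Set $I=Q\cup Z\cup P$. Split $[n]\setminus(Q\cup Z)$ into $O=\{s:h_s(Z)\leqslant1\}$ and $R=\{s:h_s(Z)>1\}$. The decoder can compute $P\cap O$ and $P\cap R$. Guess a cell $\mathcal V$ from the list of Lemma 4.3 for $(K^4,\widetilde w,Z,P\cap O)$.
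3. Set $\mathcal V_0=\mathcal V$. For $j=0,\dots,j^\star$, guess $J_j\subseteq P\cap R$ and draw $w_j\sim\mathrm{Lot}(\mathcal V_j,J_j,\Lambda)$ using an independent uniform variable $\omega_j$. If $j<j^\star$, also guess a subset of $P\cap R$ and an integer $a_s\in[-\Lambda,\Lambda)$ for each of its elements. Let $\mathcal V_{j+1}$ be the set of $w\in\mathcal V_j$ with $\lfloor(w-w_j)_s\rfloor=a_s$ on that subset.
4. Guess $Z',P'\subseteq P\cap R$ and a cell $\mathcal V'$ from the list for $(K^{55},w_{j^\star},Z',P')$. Finally, guess whether to output one of $w_0,\dots,w_{j^\star}$ or the first element of $\mathcal V\cap\mathcal V'$ in a fixed ordering of $\mathcal W$.

The set $I$ is drawn independently of the data, and the other draws can be realised from independent uniform variables. So this is a decoder. We now assume $E_1(v)<e^{KD}$ and bound $E_2(v)$ from below.

**Stage 1: a rough approximation.** Let $\varphi(y)=\log\frac{1+e^y}2=\frac y2+\log\cosh\frac y2$. For all real $y$,

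$$\varphi(y)\geqslant y/2,\qquad\varphi(y)\geqslant y_+-1,\qquad\varphi(y)\geqslant2\psi(y/4)+\psi(y/4)^2.\tag{4.4}$$

The last inequality holds on $[-4,4]$ because $a^{-2}\log\cosh a$ decreases in $|a|$ and $\log\cosh2>1$. It extends to all $y$ because $\varphi$ is increasing and $\varphi>-1$.

Let $S=[n]\setminus Q$, $g=\widetilde w-v$ and $\psi_s=\psi(g_s/4)$. Define

$$X=\sum_{s\in S}\Big(\psi_s+\frac{\psi_s^2}4\Big),\qquad X'=\sum_{s\in S}\varphi(g_s)\geqslant2X+\frac12\sum_{s\in S}\psi_s^2.$$

Because the decoder may stop at Stage 1, $\mathbb Ee^{X'}\leqslant2E_1(v)<2e^{KD}$. By Jensen's inequality, $\mathbb EX'_+\leqslant2KD$, and hence $\mathbb EX_+\leqslant KD$.

On the event $\mathcal G$ of Lemma 4.2, which depends only on $Q$, (4.1) gives $\mathbb E[X\mid Q]\geqslant-CK^2D$. Hence $\mathbb E[X_-\mathbb 1_{\mathcal G}]\leqslant CK^2D$. By Markov's inequality, with probability at least $1/2$ we have simultaneously

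$$X\geqslant-CK^2D,\qquad X'\leqslant CKD,\qquad|Q|\leqslant Cn/K.$$

Then $\sum_S\psi_s^2$ and $|\sum_S\psi_s|$ are at most $CK^2D$. Writing $W=\{s\in S:|g_s|>4\}$, we obtain

$$|W|\leqslant K^3D,\qquad\sum_{s\in S\setminus W}g_s^2\leqslant K^3D,\qquad\Big|\sum_{s\in S\setminus W}g_s\Big|\leqslant K^3D.\tag{4.5}$$

Fix such an outcome, and suppose that the decoder does not stop.

**Stage 2: observations of small leverage.** The event $Z\cap W=\emptyset$ has probability at least $e^{-2D}$. Given this event, $Z$ is a $K^{-3}$-sample of $S\setminus W$. By Lemma 4.1 and (4.5), the three quantities

$$\sum_{s\in S\setminus W}\min(1,h_s(Z)),\qquad\Big|\sum_{s\in Z}g_s\Big|,\qquad|Z|$$

have conditional means at most $2K^3D$, $D+\sqrt D$ and $n/K^3$. With conditional probability at least $1/2$, none exceeds six times its bound. In that case,

$$|R|+\sum_{s\in O}h_s(Z)\leqslant K^4D,\qquad\|g\|_Z^2\leqslant K^4D.$$

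Since $|g_s|\leqslant\|g\|_Z$ on $O$, we also get

$$\Big|\sum_{s\in O}g_s\Big|\leqslant\Big|\sum_{s\in S\setminus W}g_s\Big|+\Big|\sum_{s\in Z}g_s\Big|+4|R|+|W|\,\|g\|_Z\leqslant K^8D^2.$$

So Lemma 4.3 applies with $M=K^4$. In addition, $|P\cap O|\leqslant4n/K^4$ with probability at least $3/4$. Altogether, with probability at least $K^{-CD}$, the first two stages produce

$$|Q|+|Z|+|P\cap O|\leqslant\frac{Cn}K,\quad|R|\leqslant K^4D,\quad v\in\mathcal V,\quad\max_{w\in\mathcal V}\Big|\sum_{s\in O\setminus P}(w-v)_s\Big|\leqslant2D.\tag{4.6}$$

Fix such an outcome. The set $P\cap R$ has not been used, so it is still a $K^{-4}$-sample of $R$, independent of $(\omega_j)$.

**Stage 3: observations of large leverage.** We describe a *reference run*, in which the guesses are made with knowledge of $v$ and of all the data. It depends on $(\omega_j)$ but not on $P\cap R$. We will then bound the probability that the decoder reproduces it.

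Let $k_j=2^{-j}D$ and $\Phi_j=4^jK^4D$. Starting from $Z_0=\emptyset$ and $R_0=R$, we maintain disjoint sets $Z_j,R_j\subseteq R$ such that:

- $Z_j$ $(k_j,\Phi_j)$-spans $R_j$;
- $|Z_j|\leqslant6(k_0+\dots+k_{j-1})\leqslant12D$;
- $v\in\mathcal V_j$, and $|(w-v)_s|\leqslant1$ for all $w\in\mathcal V_j$ and $s\in Z_j$.

Thus $\|w-v\|_{Z_j}^2\leqslant13D$ on $\mathcal V_j$. For $j\leqslant j^\star$ we have $k_j\geqslant K^{-12}D$ and $\Phi_j\leqslant K^{28}D$, so $13D\Phi_j\leqslant\Lambda^2k_j^2$. Lemma 4.5 therefore applies to subsets of $R_j$.

Fix a universal integer $\nu$ with $C_1(6\nu)^{3/4}\leqslant\nu/2$. In a round $j<j^\star$, apply Lemma 4.4 $\nu$ times, each time to what is left of $R_j$. This gives disjoint sets $U^1,\dots,U^\nu\subseteq R_j$, each of size at most $6k_j$. If $U$ denotes their union, then

$$\sum_{s\in R_j\setminus U}h_s(Z_j\cup U^i)\leqslant\Phi_{j+1}\qquad\text{for every }i.$$

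Take $J_j$ from Lemma 4.5 with $r=6\nu$, and draw $w_j$. There are three cases.

- If there is an alarm, the run ends with output $w_j$. We set $N=(R\setminus R_j)\cup J_j$.
- If there is neither an alarm nor a fit, the run is abandoned.
- Otherwise, some $i$ has $|U^i\cap U^\times|\leqslant k_{j+1}$. Set $Z_{j+1}=Z_j\cup(U^i\setminus U^\times)$ and $R_{j+1}=R_j\setminus U$. The subset to guess is $U^i\setminus U^\times$, with $a_s=\lfloor(v-w_j)_s\rfloor$. The three conditions above then hold at $j+1$, with $B=\sum_{s\in U^i\cap U^\times}x_sx_s^\top$.

In round $j^\star$, apply Lemma 4.5 to $U=R_{j^\star}$ with $r=K^{16}$, so that $r^{3/4}k_{j^\star}=D$. The first two cases are treated as before. In the third case, $|U^\times|\leqslant C_1D$ and $|(w_{j^\star}-v)_s|<\Lambda$ on $R'=R_{j^\star}\setminus U^\times$. The run then moves to Stage 4.

**Stage 4: the last refinement.** The empty set $(D,K^4D)$-spans $R'$. By Lemma 4.4, there is $Z'\subseteq R'$ with $|Z'|\leqslant6D$ and $\sum_{s\in R'}h_s(Z')\leqslant4K^4D$. Let $O'=R'\setminus Z'$. Then

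$$\|w_{j^\star}-v\|_{Z'}^2\leqslant1+6D\Lambda^2,\qquad\Big|\sum_{s\in O'}(w_{j^\star}-v)_s\Big|\leqslant\Lambda K^4D,$$

so Lemma 4.3 applies with $M=K^{55}$. A $1/M$-sample of $O'$ has more than $D$ elements with probability at most $K^{-51}$. Hence there are $P'\subseteq O'$ with $|P'|\leqslant D$ and a cell $\mathcal V'\ni v$ such that

$$\max_{w\in\mathcal V'}\Big|\sum_{s\in O'\setminus P'}(w-v)_s\Big|\leqslant2D.\tag{4.7}$$

We call the run *complete*. It outputs the first element of $\mathcal V\cap\mathcal V'$, a set that contains $v$. We set $N=R\setminus(O'\setminus P')$.

**Probability of reproducing the run.** By Lemma 4.5, the reference run is not abandoned with probability at least $(6\nu+2)^{-j^\star}(K^{16}+2)^{-1}\geqslant K^{-C}$. In that case, every index set it guesses lies in $N$, and

$$|N|\leqslant6\nu\sum_jk_j+C_1D+7D\leqslant CD.$$

Given $(\omega_j)$, the event $P\cap R=N$ has probability at least $K^{-4|N|}e^{-2D}$. The decoder must then guess correctly at most $2j^\star+3$ subsets of $N$, at most $12D$ integers among $2\Lambda$, one cell and one output. This has probability at least $K^{-CD}$.

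So, with total probability at least $K^{-C_2D}$ for a universal $C_2$, (4.6) holds and the decoder outputs the result of a reference run that was not abandoned. On this event, $[n]\setminus I=(O\setminus P)\cup(R\setminus N)$.

**Conclusion of the proof.** If the run ends with an alarm at round $j$, then $w_j\in\mathcal V$ and $U\setminus J_j\subseteq R\setminus N$. By (4.4) and (4.6),

$$\sum_{s\notin I}\varphi((w_j-v)_s)\geqslant-D+\Lambda k_j-K^4D\geqslant K^{14}D.$$

Since $E_1(v)<e^{KD}$, Markov's inequality bounds the probability of this outcome by $e^{KD-K^{14}D}\leqslant\frac12K^{-C_2D}$.

Hence the decoder reproduces a complete run with probability at least $\frac12K^{-C_2D}$. In that case $|I|\leqslant C(n/K+D)$, and (4.6) and (4.7) give $\sum_{s\notin I}(w-v)_s\geqslant-4D$. For $C_0$ large enough,

$$E_2(v)\geqslant\tfrac12K^{-C_2D}e^{-4D}\geqslant K^{-C_0D}.\qquad∎$$

## Conclusion

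In its own Bregman geometry, every exponential family admits confidence sequences as small as those for a Gaussian mean. The only losses are a universal factor in the remainder term and $\mathcal O(d)$ observations. Two questions remain. The first is whether the remainder can be brought down to its Gaussian value, about $\frac d2\log(z/d)$. The second is whether suitable centres can be computed efficiently.

## Appendix A Technical details

*Proof of Lemma 4.2.* Let $\mathcal U=\{(w-v)/4:w\in\mathcal W\}$, which contains $0$. For $\rho^2\geqslant2D$, let $\mathcal U_\rho=\{g\in\mathcal U:\sum_{s\leqslant n}\psi(g_s)^2\leqslant\rho^2\}$.

**Local Gaussian width.** Let $(\eta_s)$ be independent standard Gaussian variables and $\Gamma=\max_{g\in\mathcal U_\rho}\sum_s\eta_s\psi(g_s)$. We claim that

$$\mathbb E\Gamma\leqslant C\rho\sqrt D.\tag{A.1}$$

Let $Z$ be an independent $(D/\rho^2)$-sample of $[n]$. Call $Z$ *good* if $\sum_{s\leqslant n}\min(1,h_s(Z))\leqslant9\rho^2$.

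Fix $g\in\mathcal U_\rho$. The set $W=\{s:|g_s|>1\}$ has at most $\rho^2$ elements, so $Z$ avoids it with probability at least $e^{-2D}$. Given this event, $\sum_{s\in Z}g_s^2$ has mean at most $D$. By Lemma 4.1, $\sum_{s\notin W}\min(1,h_s(Z))$ has mean at most $2\rho^2$. Markov's inequality gives

$$\mathbb P_Z\big(Z\text{ is good and }\|g\|_Z^2\leqslant5D\big)\geqslant\tfrac12e^{-2D}.\tag{A.2}$$

For a good $Z$, define $\Gamma_Z$ like $\Gamma$, with the maximum restricted to $\|g\|_Z^2\leqslant5D$. At most $9\rho^2$ indices have $h_s(Z)>1$. By (4.2), they contribute at most $C\rho\sqrt D$ to $\mathbb E_\eta\Gamma_Z$. On the other indices, the Sudakov–Fernique comparison (Vershynin, 2018, Section 7.2) lets us replace $\psi(g_s)$ by $g_s$. By Cauchy–Schwarz, their contribution is at most

$$\Big(5D\sum_{s:\,h_s(Z)\leqslant1}h_s(Z)\Big)^{1/2}\leqslant C\rho\sqrt D.$$

The variable $\Gamma_Z$ is a $\rho$-Lipschitz function of $\eta$. With $\lambda=\sqrt D/\rho$, Gaussian concentration gives

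$$\mathbb E_\eta e^{\lambda\Gamma_Z}\leqslant\exp\big(\lambda\mathbb E_\eta\Gamma_Z+\lambda^2\rho^2/2\big)\leqslant e^{CD}.$$

For each fixed $\eta$, applying (A.2) to a maximiser of $\Gamma$ gives $e^{\lambda\Gamma}\leqslant2e^{2D}\,\mathbb E_Z[\mathbb 1_{Z\text{ good}}\,e^{\lambda\Gamma_Z}]$. Taking expectations and using Jensen's inequality proves (A.1).

**Peeling.** Let $(\xi_s)$ be the indicators of $J$, and set

$$\Xi(g)=\sum_{s\leqslant n}(\xi_s-p)\Big(\psi(g_s)+\frac{\psi(g_s)^2}8\Big).$$

Symmetrisation replaces the variables $\xi_s-p$ by Gaussian ones at the cost of a universal factor. The map $y\mapsto y+y^2/8$ is $\frac54$-Lipschitz on $[-1,1]$. So the Sudakov–Fernique comparison and (A.1) give $\mathbb E\max_{\mathcal U_\rho}\Xi\leqslant C\rho\sqrt D$. This maximum is nonnegative.

Let $\rho_j=2^jC_3\sqrt D/p$ for $j\geqslant0$. By Markov's inequality, for a large enough universal $C_3$,

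$$\sum_{j\geqslant0}\mathbb P\Big(\max_{\mathcal U_{\rho_j}}\Xi>\frac{p\rho_j^2}{32}\Big)\leqslant\sum_{j\geqslant0}\frac{32C}{2^jC_3}\leqslant\frac14.$$

Outside these events, every $g\in\mathcal U$ satisfies $\Xi(g)\leqslant\frac p8\sum_{s\leqslant n}\psi_s^2+\frac{p\rho_0^2}{32}$, where $\psi_s=\psi(g_s)$. Rearranging,

$$(1-p)\sum_{s\in J}\psi_s+\frac{1-2p}8\sum_{s\in J}\psi_s^2\leqslant p\sum_{s\notin J}\Big(\psi_s+\frac{\psi_s^2}4\Big)+\frac{p\rho_0^2}{32}.$$

The second term on the left is nonnegative. Dividing by $p$ proves the lemma. ∎
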